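# THE COMPLEXITY OF BOUNDEDLY LIPSCHITZ, STRONGLY MONOTONE VARIATIONAL INEQUALITIES AND A SELF-ADAPTIVE ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be an $\eta$-strongly monotone operator on an infinite-dimensional real Hilbert space, and let $x^*$ solve its variational inequality over a closed convex set $C$. Suppose that $F$ is $L(t)$-Lipschitz on the ball of radius $t$ about $x^*$, where $L\ge2\eta$ is an arbitrary nondecreasing function. We determine, up to absolute constants, the worst-case number of evaluations of $F$ needed to reduce the distance to $x^*$ from $R$ to $\varepsilon\le R/2$. Operations involving only $C$ are not counted. For gradient operators we prove a different formula, whose upper and lower bounds agree up to constants and a constant rescaling of $R$. The lower bounds cover randomized methods. A self-adaptive algorithm that knows none of $\eta$, $L$, $R$ attains the upper bounds, apart from a doubly logarithmic cost for finding $R$ and, in the constrained case, an additive cost of order $\ln(L/\eta)$ per halving of the distance.

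**Keywords.** Variational inequality; Boundedly Lipschitz continuous; Strongly monotone operator; Self-adaptive algorithm; Oracle complexity.

**AMS Subject Classification:** 47J20, 65K15, 90C25, 90C60.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathscr H$, and let $F:\mathscr H\to\mathscr H$ be $\eta$-strongly monotone. We study the problem of finding $x^*\in C$ with
$$\langle Fx^*,x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$

When $C$ is the fixed point set of a nonexpansive mapping $T$, this is the setting of the hybrid steepest descent method [1]. He and Xu [2] extended the theory to operators that are Lipschitz only on bounded sets. He, Liu and Qin [3] removed the need to know any constants of $F$, and obtained a sublinear ergodic estimate. This leaves two questions. How fast can a boundedly Lipschitz problem be solved? Can that speed be reached without knowing the constants?

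For a globally $L$-Lipschitz operator, each halving of the distance to $x^*$ costs of order $L/\eta$ evaluations, or $\sqrt{L/\eta}$ for a gradient; see [4, 5, 6]. The bounds for locally Lipschitz operators in [7, 8, 9] involve a Lipschitz constant on a region containing the starting point, which can be enormous. For convex minimization, normalized gradient steps depend only on the growth of the function near its minimizer [5, 10], and a quadratic upper bound at the minimizer alone does not permit acceleration [11].

The closest work is that of Rudomanov, Fomin, Gasnikov and Stonyakin [12, 13]. For monotone equations with $\|DF\|\le L_0+L_1\|F\|$, they find the complexity up to logarithmic factors [13], using the smallness of $F$ near the solution to justify long steps. Their hypothesis ties the Lipschitz constant to the value of $F$ and does not cover general boundedly Lipschitz operators.

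The purpose of this paper is to answer the two questions for every rate of growth. Let $L(t)\ge2\eta$ be a nondecreasing bound for the Lipschitz constant of $F$ on the ball of radius $t$ about $x^*$. Put $\kappa(t)=L(t)/\eta$ and
$$Q(\rho)=\inf_{0<t\le\rho}\Big(\frac\rho t\,\kappa(t)+\frac{\rho^2}{t^2}\Big),\qquad Q_0(\rho)=\inf_{0<t\le\rho}\Big(\kappa(t)+\frac{\rho^2}{t^2}\Big),$$
$$Q_\nabla(\rho)=\min\big\{\sqrt{\kappa(\rho)},\,Q_0(\rho)\big\}.$$
In infinite dimensions, the worst-case number of evaluations needed to pass from distance $R$ to distance $\varepsilon\le R/2$ is, up to absolute constants,
$$\int_\varepsilon^R Q(\rho)\,\frac{d\rho}\rho .$$
For gradients the same holds with $Q_\nabla$, up to a constant rescaling of $R$. In particular, for $\eta=1$, $R\ge2$ and $\varepsilon\le1/2$, the complexity has the order of $\ln(1/\varepsilon)$ plus the following entry.

| $L(t)$ | general operators | gradients |
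|---|---|---|
| $2+t^p$ | $R^{\min\{p,\ 2p/(p+1)\}}$ | $R^{\min\{p/2,\ 2p/(p+2)\}}$ |
| $2e^t$ | $(R/\ln R)^2$ | $(R/\ln R)^2$ |

The main difficulty in the lower bounds is to build one operator that respects $L$ at all radii and forces the costs of all scales to be paid one after another. On the algorithmic side, one self-adaptive scheme, with a variant for gradients, serves all $\eta$, $L$ and $R$. Its logarithmic overheads are stated in Theorem 3.6.

We count only evaluations of $F$. Our upper bounds therefore do not measure the work spent on $T$ when $C=Fix(T)$. Our lower bounds hold for $C=\mathscr H$, that is, for $T=I$, so they also apply to hybrid steepest descent methods. The absolute constants are large and have not been optimized.

Section 2 contains the definitions and tools. Section 3 presents the algorithm and the complexity theorems.

## 2. PRELIMINARIES

We write $B(x,r)$ for the closed ball, $P_C$ for the metric projection and $N_C$ for the normal cone. The letter $K$ denotes positive absolute constants, which may change from line to line.

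**Definition 2.1.** An operator $F$ is *$\eta$-strongly monotone*, where $\eta>0$, if $\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$. It is *boundedly Lipschitz* if it is Lipschitz on each bounded set. For such an operator, (1.1) has a unique solution $x^*$ [2]. A *growth function* of $F$ is a nondecreasing $L:(0,\infty)\to[2\eta,\infty)$ such that $F$ is $L(t)$-Lipschitz on $B(x^*,t)$ for every $t$.

Every such operator has a growth function. The substitution $t=\theta\rho$ shows that $Q$, $Q_0$ and $Q_\nabla$ are nondecreasing. Moreover,
$$1\le Q_\nabla\le Q_0\le Q,\qquad Q(2\rho)\le4Q(\rho),\qquad Q_0(2\rho)\le4Q_0(\rho).\tag{2.1}$$

**Definition 2.2.** Let $\dim\mathscr H=\infty$ and fix $\eta,L,R,\varepsilon$. Consider all triples $(C,x_0,F)$ with $F$ as in Definition 2.1, $x_0\in C$ and $\|x_0-x^*\|\le R$. A method knows everything except $F$, which it may evaluate at adaptively chosen points of $\mathscr H$. Let $\mathscr N$ be the least $n$ such that some possibly randomized method, using at most $n$ evaluations, returns a point of $B(x^*,\varepsilon)$ with probability at least $2/3$ for every triple. Let $\mathscr N_\nabla\le\mathscr N$ be the same number for gradients $F=\nabla f$.

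**Lemma 2.3** ([14, 15]).

(i) *(Kirszbraun) A nonexpansive map from a subset of $\mathbb R^d$ to $\mathbb R^d$ has a nonexpansive extension to $\mathbb R^d$.*

(ii) *(Minty) If $A:\mathbb R^d\to\mathbb R^d$ is continuous and monotone, then $(I+A)^{-1}$ is everywhere defined and nonexpansive.*

(iii) *(Moreau) Let $H:\mathbb R^d\to\mathbb R$ be convex and let $\Lambda$ be a positive diagonal matrix. Then $h(x)=\min_y\{H(y)+\frac12\langle\Lambda(y-x),y-x\rangle\}$ is convex with a $\|\Lambda\|$-Lipschitz gradient. The minimizer $y$ satisfies $\nabla h(x)=\Lambda(x-y)\in\partial H(y)$.*

(iv) *If $Z\subset\mathscr H$ is closed and convex, $p=P_Z(y-g')$, $y^+=P_Z(y-g)$ and $u\in Z$, then*
$$2\langle g,p-u\rangle\le\|y-u\|^2-\|y^+-u\|^2+\|g-g'\|^2-\|p-y\|^2.$$

Put $Gx=Fx-Fx^*$ and $E(x)=\langle Gx,x-x^*\rangle\ge\eta\|x-x^*\|^2$. We call $q$ *admissible at $\rho$* if $q\ge Q(\rho)$, or if $F$ is a gradient and $q\ge Q_0(\rho)$. The next lemma says that $F$ can be far from a moderately Lipschitz map only where $E$ is large.

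**Lemma 2.4.** *Let $q$ be admissible at $\rho>0$, and put $h=\rho/(8\sqrt q)$. There is a $4\eta q$-Lipschitz map $\tilde F$ on $B(x^*,2\rho)$ with $\tilde Fx^*=Fx^*$ and*
$$\|Fx-\tilde Fx\|\le E(x)/h+2\eta\rho\sqrt q,\quad\forall x\in B(x^*,2\rho).$$

*Proof.* Assume $x^*=0$, and let $\|w\|=h$. If $q\ge Q(\rho)$, choose $t\le\rho$ with $\rho\kappa(t)/t+\rho^2/t^2\le4q$. Then $h\le t/4$. Put $\theta=t/(4\rho)$ and $\tilde Fx=F0+G(\theta x)/\theta$. This map has Lipschitz constant $L(t)\le4\eta q$.

The points $\theta x$ and $z=\theta x+w$ lie in $B(0,t)$, and
$$x-z=(1-\theta)x-w=\big((1-\theta)z-w\big)/\theta .$$
Monotonicity and $\langle Gz,z\rangle\ge0$ give
$$(1-\theta)E(x)-\langle Gx,w\rangle\ge\langle Gz,x-z\rangle\ge-\langle Gz,w\rangle/\theta .$$
Hence $\langle Fx-\tilde Fx,w\rangle\le E(x)+L(t)h^2/\theta$. Since $L(t)/\theta\le16\eta q$, maximizing over $w$ proves the claim.

If $F=\nabla f$ and $q\ge Q_0(\rho)$, choose $t\le\rho$ with $\kappa(t)+\rho^2/t^2\le4q$, and put $\tilde F\equiv F0$. The convex function $f_0(x)=f(x)-f(0)-\langle F0,x\rangle$ is nonnegative. Therefore
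$$\langle Gx,w\rangle\le E(x)+f_0(w)-f_0(x)\le E(x)+L(t)h^2/2,$$
and the claim follows again. □

For the lower bounds we use a version of the chain argument; compare [4, 16]. Let $\Pi_j$ keep the first $j$ coordinates of a vector and set the others to zero.

**Definition 2.5.** A monotone map $\Phi:\mathbb R^d\to\mathbb R^d$ is a *chain* if there are $\delta>0$ and $\bar x\in\mathbb R^d$ such that:

(C1) for each $j\le d$, if $|x_i|\le\delta$ for all $i\ge j$, then $\Phi x=\Pi_{j+1}\Phi\,\Pi_{j+1}x$;

(C2) $\Phi\bar x=-\eta\bar x$, $\|\bar x\|\le R$ and $|\bar x_d|>\varepsilon+\delta$;

(C3) $\Phi$ is $L(t)/2$-Lipschitz on $B(\bar x,t)$ for every $t>0$.

**Lemma 2.6.** *If there is a chain on $\mathbb R^d$, then $\mathscr N\ge d/2$. If it is a gradient, then $\mathscr N_\nabla\ge d/2$.*

*Proof.* Take $C=\mathscr H$, $x_0=0$ and $F=\eta I+U\Phi U^*$, where $Ux=\sum x_je_j$ with orthonormal $e_j$. By (C2) and (C3), this problem belongs to the class and $x^*=U\bar x$.

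Fix a method with $n<d/2$ evaluations, and let $X_1$ be its first query. We select the $e_j$ as distinct members of an infinite orthonormal sequence. Given the random points $X_1,\dots,X_k$, where $k\le n$, choose $e_j$ for $j=2k-1,2k$ so that
$$\mathbb P\Big(\max_{i\le k}|\langle X_i,e_j\rangle|>\delta\Big)\le\frac1{4d}.$$
This is possible because orthonormal sequences converge weakly to zero. Give the method the answer $\eta X_k+U\Pi_{2k}\Phi\,\Pi_{2k}U^*X_k$, which involves only vectors already chosen. Let $X_{k+1}$ be its next query, or its output if $k=n$. Choose the remaining $e_j$ by the same rule with $k=n+1$.

With probability at least $3/4$, we have $|\langle X_k,e_j\rangle|\le\delta$ whenever $j\ge2k-1$. On this event all answers equal $FX_k$ by (C1), and $\|X_{n+1}-x^*\|\ge|\bar x_d|-\delta>\varepsilon$. □

**Lemma 2.7.** *If $\varepsilon\le R/2$, then $\ln(R/\varepsilon)\le K\mathscr N_\nabla$.*

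*Proof.* The two operators $x\mapsto\eta(x\pm Re)$, with $\|e\|=1$, show that $\mathscr N_\nabla\ge1$. Suppose $d=\lfloor\log_7(R/\varepsilon)\rfloor\ge1$. Put $\bar x_d=2\varepsilon$ and
$$\bar x_{j-1}=\bar x_j+\varepsilon+4\sum_{i\ge j}\bar x_i,\qquad j=d,\dots,1.$$
By induction $5\bar x_j\le\bar x_{j-1}\le7\bar x_j$, so $\bar x=(\bar x_1,\dots,\bar x_d)$ has norm at most $R$. Let $\Phi$ be the gradient of $\frac\eta8\sum_{j=1}^d(x_{j-1}-x_j-\varepsilon)_+^2$, where the zeroth coordinate is frozen at $\bar x_0$. It is $\eta$-Lipschitz, satisfies (C1) with $\delta=\varepsilon/2$, and maps $\bar x$ to $-\eta\bar x$. Lemma 2.6 applies. □

## 3. MAIN RESULTS

The algorithm is built from a test at a trial distance $D$. A successful test moves provably closer to $x^*$. A failed test, if long enough, shows that $x^*$ is within $4D$.

The first procedure uses past operator values as predictions [17], steps toward separating hyperplanes [18], and linear minimization over a small ball, which goes back to Ferris and Zavriev (see [19]). A threshold $b_k$ protects the prediction from isolated large values of $F$. Throughout, $\beta=2^{-10}$.

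**Procedure 3.1.** The input is $z\in C$, $D>0$, an integer $N\ge1$, $v_0\in\mathscr H$ and $b_0\in(0,\infty]$. Put $s=D/\sqrt N$, $z_0=z$ and $S_0=0$. For $k=0,\dots,N-1$, do the following.

*Step 1.* Let $y_k$ minimize $\langle v_k,\cdot\rangle$ over $C\cap B(z_k,s)$. Take a multiplier $\lambda_k\ge0$, zero unless $\|z_k-y_k\|=s$, with $\lambda_k(z_k-y_k)-v_k\in N_C(y_k)$. Put
$$\Delta_k=Fy_k-v_k,\qquad a_k=\lambda_k(z_k-y_k)+\Delta_k.$$
If $a_k=0$, then $y_k=x^*$, and the whole computation ends with this point.

*Step 2.* Put $u_k=a_k/\|a_k\|$, $c_k=\langle u_k,z_k-y_k\rangle$, $\tau_k=\max\{c_k,\beta s\}$ and
$$z_{k+1}=P_C(z_k-\tau_ku_k),\qquad S_{k+1}=S_k+\tau_k(2c_k-\tau_k).$$

*Step 3.* If $\|\Delta_k\|\le b_k$, *accept*: $(v_{k+1},b_{k+1})=(Fy_k,b_k/2)$. Otherwise *reject*: $(v_{k+1},b_{k+1})=(v_k,2b_k)$.

*Step 4.* If $\ell=\|z_{k+1}-z\|>0$ and $S_{k+1}+\ell^2\ge\ell D/16$, stop with *success* and return $z'=P_C\big(z+\frac D{32\ell}(z_{k+1}-z)\big)$.

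If no success occurs, the procedure *fails*. The multiplier in Step 1 exists because $z_k\in C$ is interior to the ball.

**Lemma 3.2.** *Let $\rho=\|z-x^*\|$. If Procedure 3.1 succeeds, then*
$$\|z'-x^*\|^2\le\rho^2-\beta D^2.\tag{3.1}$$
*Suppose that it fails, that $\rho\ge4D$, and that $q$ is admissible at $\rho$.*

(i) *If $C=\mathscr H$ and $b_0=\infty$, then $N\le Kq$.*

(ii) *If $\eta D\le b_0\le X\eta D$, then $N\le K(q+\ln X)$ in each of the following cases:*

* (a) *$v_0=Fz$ and $F$ is $X\eta$-Lipschitz on $B(z,2D)$;*
* (b) *$\|v_0-Fx^*\|+\eta\rho\le X\eta D$.*

*Proof.* Write $E_k=E(y_k)$, $m_k=\langle u_k,y_k-x^*\rangle$ and $\ell_k=\|z_k-z\|$. Since $a_k\in Fy_k+N_C(y_k)$, (1.1) gives $m_k\ge E_k/\|a_k\|\ge0$. Summing the inequalities
$$\|z_{i+1}-x^*\|^2\le\|z_i-x^*\|^2-2\tau_i(c_i+m_i)+\tau_i^2$$
yields
$$S_k+\ell_k^2+2\sum_{i<k}\tau_im_i\le2\langle z_k-z,x^*-z\rangle.\tag{3.2}$$
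At a success, the component of $x^*-z$ in the direction of the move is thus at least $D/32$. This proves (3.1).

Now suppose that the procedure fails and $\rho\ge4D$. We may assume $N\ge q$. Every increment of $S_k$ is at least $-3\beta s^2$, so $S_k\ge-3\beta D^2$. Hence $\ell_k\ge D$ would have caused a success. It follows that $y_k\in B(z,2D)$ and $\rho/2\le\|y_k-x^*\|\le2\rho$.

Put $\sigma=\rho/(16\sqrt q)$ and $\varphi=12\eta qs$. From Lemma 2.4, $E_k\ge\eta\rho^2/4$ and $\|y_{k+1}-y_k\|\le3s$, we obtain
$$\|Fy_k-\tilde Fy_k\|\le E_k/\sigma,\qquad\|\tilde Fy_{k+1}-\tilde Fy_k\|\le\varphi\le E_k/\sigma.\tag{3.3}$$

Say that step $k$ has type I if $c_k\ge s/2$, and type II if $m_k\ge\sigma/60$. Let $n_1$ and $n_2$ count these steps. If $S_N\ge\beta D^2$, then $\ell_N>0$ by (3.2) and $S_N+\ell_N^2\ge\ell_ND/16$, which is a success. Thus $n_1s^2/4-3\beta D^2\le S_N<\beta D^2$. Also, (3.2) gives $n_2\beta s\sigma/30\le3\rho D$. Consequently
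$$n_1\le N/64,\qquad n_2\le K\sqrt{qN}.\tag{3.4}$$

(i) Here $a_k=Fy_k$, and for $k\ge1$ we have $z_k-y_k=su_{k-1}$. If step $k\ge1$ is not of type I, the angle between $a_k$ and $a_{k-1}$ exceeds $\pi/3$. By (3.3),
$$\tfrac12\max\{\|a_k\|,\|a_{k-1}\|\}\le\|a_k-a_{k-1}\|\le3\max\{E_k,E_{k-1}\}/\sigma .$$
So step $k$ or step $k-1$ has type II. Hence $N-1\le n_1+2n_2$, and (3.4) gives $N\le Kq$.

(ii) Call step $k$ *good* if $\|\Delta_k\|\le20E_k/\sigma$, and *bad* otherwise. Every good step has type I or II. Indeed, if $\|\Delta_k\|\le\lambda_k\|z_k-y_k\|/2$, then $\|z_k-y_k\|=s$ and the angle between $a_k$ and $z_k-y_k$ is at most $\pi/6$. Otherwise $\|a_k\|\le3\|\Delta_k\|\le60E_k/\sigma$.

To count the bad steps, put $\Gamma=4X\eta D$ in case (a) and $\Gamma=\infty$ in case (b). In both cases $\|\Delta_k\|\le\Gamma$. Define
$$e_k=\min\{\|v_k-\tilde Fy_k\|,\Gamma\},\qquad W_k=e_k+b_k/4+\varphi,\qquad V_k=W_k^2/b_k\ge\varphi .$$
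Let $k\le N-2$. By (3.3), an acceptance gives $e_{k+1}\le\min\{e_k+b_k,\,E_k/\sigma\}+\varphi$, and a rejection gives $e_{k+1}\le e_k+\varphi$. In either case $W_{k+1}\le4.5W_k$, so $V_{k+1}\le41V_k$.

At a bad step, $\varphi\le E_k/\sigma<\|\Delta_k\|/20$ and $e_k\ge0.95\|\Delta_k\|$. If it is an acceptance, then
$$W_{k+1}\le0.15\|\Delta_k\|+b_k/8\le W_k/2.$$
If it is a rejection, then $W_k\ge1.2b_k$ and $W_k\ge19\varphi$, so
$$W_{k+1}\le W_k+b_k/4+\varphi\le1.262W_k.$$
In both cases $V_{k+1}\le0.8V_k$. As $41\cdot0.8^{17}<1$, we conclude that
$$N-1\le18(n_1+n_2)+5\ln(V_0/\varphi).$$
Finally, $e_0\le8qX\eta D$ in both cases. Hence $W_0\le21qX\eta D$ and $V_0/\varphi\le37X^2N^{3/2}$. Together with (3.4), this gives $N\le K(q+\ln X)$. □

For gradients we add a second procedure. Its iteration is the accelerated extragradient scheme of [20, 21] with backtracking. Fix a unit vector $e\in\mathscr H$.

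**Procedure 3.3.** The input is $z\in C$, $D>0$ and $N\ge1$. Put $Z=C\cap B(z,D)$, $\ell=\|F(z+De)-Fz\|/D$, $y_0=w_0=z$ and $k=1$.

*Step 1.* Make $N$ trials of the following kind. With $\alpha=2/(k+1)$, compute
$$w'=(1-\alpha)w_{k-1}+\alpha y_{k-1},\qquad p_k=P_Z\big(y_{k-1}-\tfrac k{2\ell}Fw'\big),\qquad w_k=(1-\alpha)w_{k-1}+\alpha p_k.$$
If $\|Fw_k-Fw'\|>\ell\|w_k-w'\|$, discard the trial and double $\ell$. Otherwise put $y_k=P_Z(y_{k-1}-\frac k{2\ell}Fw_k)$ and increase $k$ by one.

*Step 2.* If $n$ trials were retained, put $\psi(u)=\sum_{k=1}^nk\langle Fw_k,p_k-u\rangle$. Let $z'$ be the projection of $z$ onto $\{u\in C:\psi(u)\ge0\}$. The procedure succeeds, and returns $z'$, if $\|z'-z\|\ge D/2$. Otherwise it fails.

**Lemma 3.4.** *Let $F=\nabla f$ and $\rho=\|z-x^*\|$. A success of Procedure 3.3 implies (3.1). If it fails and $\rho\ge4D$, then $N\le K\sqrt{\kappa(2\rho)}$.*

*Proof.* With $A_k=k(k+1)/2$ we have $kp_k=kw_k+A_{k-1}(w_k-w_{k-1})$. Convexity and telescoping give
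$$\psi(x^*)\ge A_n\big(f(w_n)-f(x^*)\big)\ge A_n\eta\|w_n-x^*\|^2/2.$$
So $x^*$ belongs to the set in Step 2, and (3.1) follows from the projection inequality.

Let $\rho\ge4D$. Then $\eta\le\ell\le2L(2\rho)$ throughout, so at most $1+\log_2\kappa(2\rho)$ trials are discarded. For a retained trial and $u\in Z$, Lemma 2.3(iv) gives
$$k\langle Fw_k,p_k-u\rangle\le\ell\big(\|y_{k-1}-u\|^2-\|y_k-u\|^2\big).$$
Since $\ell$ never decreases, $\psi\le8L(2\rho)D^2$ on $Z$. After a failure, the point $u=z'+\frac D{4\rho}(x^*-z')$ lies in $Z$, and
$$\psi(u)\ge\frac D{4\rho}\psi(x^*)\ge A_n\eta D^2/8.$$
Thus $A_n\le64\kappa(2\rho)$, which proves the claim. □

We now define $\mathrm{Test}(D,N)$ at a current point $z$. It runs Procedure 3.1 with $v_0=Fz$, taking $b_0=\infty$ if $C=\mathscr H$ and $b_0=\|F(z+De)-Fz\|$ otherwise. In the *gradient variant*, used only when $F$ is known to be a gradient, a failure is followed by Procedure 3.3. If a procedure succeeds, the test succeeds and $z'$ becomes the current point. Otherwise the test fails and $z$ is kept. A test uses at most $7N$ evaluations.

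**Algorithm 3.5** (The Self-Adaptive Algorithm). Choose $x_0\in C$ and $R_0>0$ arbitrarily, and take $x_0$ as the current point. For $M=1,2,4,\dots$, perform the following two steps.

*Step 1.* For $N=1,2,4,\dots$, make the following search.

* Run $\mathrm{Test}(2^iR_0,N)$ for $i=0,1,2,4,8,\dots$ until a test fails.
* If this happens at $i>0$, bisect between the last successful and the failed exponent, until a successful exponent $i-1$ and a failed exponent $i$ are found.
* Record the radius $2^{i+2}R_0$.

Interrupt this step after $M$ evaluations. Let $\hat R$ be the last radius it recorded, or $R_0$ if there is none. Put $d_l=2^{-l}\hat R$.

*Step 2.* For $k=1,2,4,\dots$, make *passes* with $N=2^i\lceil M/k^2\rceil$, $i=0,1,2,\dots$. A pass has two parts.

* For $l=k-1,\dots,2k+6$, run $\mathrm{Test}(d_l/8,N)$ a total of $2^{16}$ times.
* Run the control test $\mathrm{Test}(d_{2k-1}/4,\lceil M/k\rceil)$. If it fails, go to the next $k$.

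Leave this step before any pass that would raise the sum of the products $kN$ over its passes above $12M$.

Bisection over exponents, as in Step 1, was used for parameter-free optimization in [22].

**Theorem 3.6.** *Let $F$ be $\eta$-strongly monotone with growth function $L$, on a Hilbert space of any dimension. Put $P=Q$ if $C=\mathscr H$, and $P=Q+\ln\kappa$ otherwise. For the gradient variant, replace $Q$ by $Q_\nabla$. The distance from the current point of Algorithm 3.5 to $x^*$ never increases. For all $R\ge\max\{R_0,\|x_0-x^*\|\}$ and $0<\varepsilon\le R/2$, it is at most $\varepsilon$ after*
$$K\int_\varepsilon^{4R}P(\rho)\frac{d\rho}\rho+K\,P(2R)\ln\Big(2+\ln\frac R{R_0}\Big)$$
*evaluations of $F$.*

*Proof.* Monotonicity of the distance follows from (3.1), which also shows that a success at distance $\rho$ requires $D\le32\rho$. Apply Lemma 3.2 with $X=\kappa(2\rho)$, and Lemma 3.4. They give an absolute constant $K_0$ such that, with $p(\rho)=\lceil K_0P(2\rho)\rceil$,
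$$\text{a failure at distance }\rho\text{ with }N\ge p(\rho)\text{ implies }\rho<4D.\tag{3.5}$$

First consider Step 1. Put $\lambda=\ln(2+\ln(R/R_0))$. Successful exponents are at most $5+\log_2(R/R_0)$. So a search has at most $K\lambda$ tests, and $\hat R\le256R$. If $M\ge K\lambda p(R)$, the last completed search has $N\ge p(R)$. By (3.5), the distance is then at most $\hat R=d_0$.

Next consider Step 2. Put $p_l=p(\min\{d_l,R\})$, a nonincreasing sequence, and let $J\ge1$ be least with $d_J\le\varepsilon$. At most nine indices satisfy $d_l\ge R$, and $P(2d)\ln2\le\int_{2d}^{4d}P\,d\rho/\rho$ for every $d>0$. Hence
$$\sum_{l<J}p_l\le K\int_\varepsilon^{4R}P(\rho)\frac{d\rho}\rho .$$
Suppose that $M$ also exceeds the right-hand side. Let $k\le J$, and assume that the distance is at most $d_{k-1}$ when the passes for $k$ begin. Since $kp_{k-1}\le M$, a failed control test gives distance less than $d_{2k-1}$. This is the required assumption for $2k$.

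In a pass with $N\ge p_{k-1}$, the tests of level $l$ reduce the bound on the distance from $d_l$ to $d_{l+1}$. Indeed, either one of them fails and (3.5) applies, or all succeed and reduce the squared distance by $d_l^2$. The control test is then run at distance at most $d_{2k-1}/256$, so it fails. Thus the last pass for $k$ has $N\le M/k^2+2p_{k-1}$.

Summing over the powers of two $k\le J$, the products $kN$ total at most
$$\sum_k\Big(\frac{2M}k+4kp_{k-1}\Big)\le4M+8\sum_{l<J}p_l\le12M.$$
All these passes are therefore completed, and the distance becomes at most $d_J\le\varepsilon$.

Finally, a pass uses at most $KkN$ evaluations, so each round uses at most $KM$. Summing over the rounds up to the first sufficient $M$ completes the proof. □

We now determine the complexity of the whole class.

**Theorem 3.7.** *Let $\dim\mathscr H=\infty$, let $L\ge2\eta$ be nondecreasing, and let $0<\varepsilon\le R/2$. Then*
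$$\frac1K\int_\varepsilon^RQ(\rho)\frac{d\rho}\rho\le\mathscr N\le K\int_\varepsilon^RQ(\rho)\frac{d\rho}\rho .$$
*The upper bound is attained by a deterministic method. The lower bound holds already for $C=\mathscr H$.*

*Proof.* **The upper bound.** Let $z\in C\cap B(x^*,R)$, and let $q$ be admissible at $R$. We show that $Kq$ evaluations reach $B(x^*,R/2)$. Summing over dyadic radii and using (2.1) then gives the upper bound.

We first find a reasonable prediction $v_0$. Put $h=R/(8\sqrt q)$, $Y=6\eta qR$ and $\gamma_0=h/(16Y)$. By Lemma 2.4, $E(x)\ge h(\|Gx\|-Y)$ on $B(x^*,R)$. Let $x\in C\cap B(x^*,R)$ and $x_\gamma=P_C(x-\gamma Fx)$, where $0<\gamma\le\gamma_0$ and $\|x_\gamma-x\|\le h/2$. The projection inequality and (1.1) give
$$\begin{aligned}\|x_\gamma-x^*\|^2&\le\|x-x^*\|^2-\|x_\gamma-x\|^2-2\gamma\langle Gx,x_\gamma-x^*\rangle\\&\le\|x-x^*\|^2-\|x_\gamma-x\|^2-\gamma h\|Gx\|+h^2/8.\end{aligned}\tag{3.6}$$

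Start at $x=z$. While $\|x_{\gamma_0}-x\|>h/2$, move to a point $x_\gamma$ with $\gamma<\gamma_0$ and $\|x_\gamma-x\|=h/2$. Each move lowers the squared distance by at least $h^2/8$, so there are at most $512q$ moves. At the final point, (3.6) with $\gamma=\gamma_0$ gives $\|Gx\|\le K\eta q^2R$.

Now repeat Procedure 3.1 with this $v_0=Fx$, and with $D=R/8$, $b_0=\eta D$ and $N=\lceil Kq\rceil$. At most $2^{16}$ successes are possible. By Lemma 3.2(ii)(b) with $X=Kq^2$, the first failure shows that the distance is below $R/2$.

**One block of the hard operator.** Fix $N\ge1$ and write points of $\mathbb R^N\times\mathbb R$ as $\xi=(s,\zeta)$. We join an operator that is regular near the solution to one that hides coordinates near the starting point.

Let $g(s)=\min_\lambda\{\lambda^2+\sum_j(s_j-\lambda)_+^2\}$. This is the squared distance from $(s,0)$ to the cone $\{(s',\lambda):\max_js'_j\le\lambda\}$. So $g$ is convex, $\sqrt g$ is $1$-Lipschitz, $\nabla g$ is $2$-Lipschitz and $\|\nabla g\|\le2\sqrt g$. With $\mu(s)=(\max_js_j)_+$ we also have $\mu^2/2\le g\le\mu^2$. Define
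$$\tau=(\zeta+\sqrt g)_+,\qquad\nu=\tau-\zeta=\max\{\sqrt g,-\zeta\},\qquad A(s,\zeta)=\frac{(\tau\nabla g,\,-\nu^2)}{24\sqrt N}.$$
The map $A$ is monotone. Indeed, convexity of $g$ and $\zeta=\tau-\nu$ give
$$24\sqrt N\,\langle A\xi-A\xi',\xi-\xi'\rangle\ge(\tau-\tau')\big((g-\nu^2)-(g'-\nu'^2)\big),$$
and the right side is nonnegative because $\tau\ge0$, $g\le\nu^2$ and $\tau(g-\nu^2)=0$.

Let $p^*=(-1,\dots,-1,1)$. Then $A=0$ on $B(p^*,1)$. On $B(p^*,r)$ with $r\ge1$ we have $\sqrt g\le\nu\le r$ and $\tau\le3r$, so $A$ is $r/(2\sqrt N)$-Lipschitz there.

Let $o$ have coordinates $s_j=2-j/(N+1)$ and $\zeta=100\sqrt N$. Note that $\|o-p^*\|\le101\sqrt N$. Put
$$\vartheta=\frac{10^{-5}}N,\qquad c=\frac{\vartheta(o-p^*)}{1+\vartheta/2},\qquad\bar\xi=p^*+\frac c2,$$
so that $c=\vartheta(o-\bar\xi)$.

We define a vector $b(\xi,m)$ and a scalar $m^+(\xi,m)$ on two sets of pairs. The scalars will link consecutive blocks.

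* *Outer pairs* have $0\le m\le2$, $s_N\ge1$ and $|\zeta-100\sqrt N|\le1$. Put $m_0=m$, $m_j=\max\{m_{j-1},s_j\}$ and $a_j=m_j-m_{j-1}$. Set $b=(a,0)$ and $m^+=2$.
* *Inner pairs* have $m=0$ and $\xi=p+(Ap+c)/2$ with $\|p-p^*\|\le\sqrt N$. Set $b=Ap+c$ and $m^+=0$.

The outer map plays a role similar to that of the simplex chain in [13]. We claim that $(\xi,m)\mapsto(\xi-b,m^+/4)$ is nonexpansive on these pairs. With $\Delta$ denoting differences, this means
$$\langle\Delta b,\Delta\xi\rangle-\tfrac12\|\Delta b\|^2+\tfrac12(\Delta m)^2\ge\tfrac1{32}(\Delta m^+)^2.\tag{3.7}$$

For two inner pairs, (3.7) is the monotonicity of $A$. For two outer pairs, note that $(m,s)\mapsto(m_N,s-a)$ is a composition of maps that replace two numbers by their maximum and minimum. These maps are nonexpansive, which proves the claim in this case. They also preserve the norm, so
$$\langle a,s-a/2\rangle+m^2/2=m_N^2/2.$$

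Finally, take an outer pair with $p=(s-a/2,\zeta)$, and an inner pair with parameter $p'=(s',\zeta')$. The left side of (3.7) equals
$$m_N^2/2-\langle a,s'\rangle-\langle Ap',p-p'\rangle-\langle c,p-p'\rangle .$$
Here $m_N\ge1$, $a\ge0$, $\sum a_j\le m_N$, $\tau'\le3\sqrt N$ and $\zeta-\zeta'\ge97\sqrt N$. Therefore
$$\begin{aligned}\langle a,s'\rangle&\le m_N\mu(s')\le m_N^2/8+4g(s'),\\ \langle Ap',p-p'\rangle&\le\frac{\tau'g(s-a/2)-g(s')(\zeta-\zeta')}{24\sqrt N}\le m_N^2/8-4g(s'),\\ \langle c,p-p'\rangle&\le\vartheta\big(3N(m_N+1)+10^4N+101N\big)\le m_N^2/8.\end{aligned}$$
The left side of (3.7) is thus at least $1/8$, which is its right side.

Extend the map by Lemma 2.3(i), and project its last component onto $[0,1/2]$. Then $b$ and $m^+\in[0,2]$ are defined everywhere and satisfy (3.7). The resolvent $\mathcal J=(I+(A+c)/2)^{-1}$ is nonexpansive and maps $\bar\xi$ to $p^*$. Hence
$$b(\xi,0)=A\mathcal J\xi+c,\qquad m^+(\xi,0)=0,\qquad\forall\xi\in B(\bar\xi,\sqrt N).\tag{3.8}$$

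**Linking the scales.** Put $\rho_k=4^{-k}R$ and $N_k=\lfloor10^{-8}Q(\rho_k)\rfloor$. Take one block, with $N=N_k$, for each $k\ge0$ such that $\rho_k\ge2\varepsilon$ and $N_k\ge1$. These indices form an initial segment. If it is empty, Lemma 2.7 already gives the lower bound. Put
$$r_k=\frac{\rho_k}{110\sqrt{N_k}},\qquad\Lambda_k=10^5\eta N_k.$$
For $x=(x^0,x^1,\dots)$ with $x^k\in\mathbb R^{N_k+1}$, set $m^0=0$ and
$$\xi^k=o_k+x^k/r_k,\qquad(\Phi x)^k=\Lambda_kr_k\,b_k(\xi^k,m^k),\qquad m^{k+1}=m_k^+(\xi^k,m^k).$$
The weights $\Lambda_kr_k^2$ decrease by the factor $16$. Multiplying (3.7) by them and telescoping gives
$$\sum_{k\ge l}\Big(\langle\Delta\Phi^k,\Delta x^k\rangle-\frac{\|\Delta\Phi^k\|^2}{2\Lambda_k}\Big)\ge-\frac{\Lambda_lr_l^2}2(\Delta m^l)^2.\tag{3.9}$$
Taking $l=0$ shows that $\Phi$ is monotone. We verify that it is a chain, with $\delta$ the least of $\varepsilon/2$ and the numbers $r_k/(2N_k+2)$.

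(C1) Suppose that all coordinates from the $j$th onward are at most $\delta$ in absolute value, and that the $j$th lies in block $k$. Within each block, the corresponding $s_i$ lie in $[1,2]$ and are nonincreasing. All later blocks give outer pairs. Thus only the first component of block $k+1$ can be nonzero, it depends only on $m^{k+1}$ and the first coordinate of that block, and all further blocks vanish. This settles the case where $j$ is last in its block. Otherwise block $k$ also gives an outer pair, so $m^{k+1}=2$. Then all components after the $j$th vanish, and the others depend only on $\Pi_jx$.

(C2) Put $\bar x^k=r_k(\bar\xi_k-o_k)$. By (3.8), $\Phi\bar x=-\eta\bar x$. Since $\|\bar x^k\|\le101\rho_k/110$, we have $\|\bar x\|\le R$. The last coordinate of each $\bar x^k$ has absolute value at least $98\rho_k/110>\varepsilon+\delta$.

(C3) Given $t$, let $l$ be the first index with $t>\rho_l/110$, or the number of blocks if there is none. On $B(\bar x,t)$, (3.8) gives $m^k=0$ for $k\le l$. So $\Phi$ splits there as a direct sum of the blocks $k<l$ and a tail. By (3.9), the tail is $2\Lambda_l$-Lipschitz. By (3.8), block $k<l$ is constant if $t\le r_k$, and is $55\Lambda_kt/\rho_k$-Lipschitz otherwise.

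For $r_k\le t'\le\rho_k$ we have $(\rho_k/t')^2\le110^2N_k\le Q(\rho_k)/2$. The definition of $Q$ then yields
$$L(t')\ge\frac{\eta Q(\rho_k)t'}{2\rho_k}\ge\frac{500\Lambda_kt'}{\rho_k}.$$
Apply this with $t'=t$ for the nonconstant blocks, and with $k=l$, $t'=\rho_l/110$ for the tail. All the constants above are then at most $L(t)/2$.

Lemma 2.6 gives $2\mathscr N\ge\sum_{\rho_k\ge2\varepsilon}N_k$. By Lemma 2.7, this sum has at most $K\mathscr N$ terms. Hence
$$K\mathscr N\ge\sum_{\rho_k\ge2\varepsilon}Q(\rho_k)\ge\frac1{\ln8}\int_\varepsilon^RQ(\rho)\frac{d\rho}\rho .\qquad\square$$

For gradients the answer has a different form. At each scale, the better of acceleration and the local estimate $Q_0$ is optimal.

**Theorem 3.8.** *Under the assumptions of Theorem 3.7,*
$$\frac1K\int_\varepsilon^{R/256}Q_\nabla(\rho)\frac{d\rho}\rho\le\mathscr N_\nabla\le K\int_\varepsilon^{4R}Q_\nabla(\rho)\frac{d\rho}\rho .$$
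*The upper bound is attained by a deterministic method. The lower bound holds already for $C=\mathscr H$.*

*Proof.* The first part of the preceding proof halves a distance bound $R$ with $KQ_0(R)$ evaluations. By Lemma 3.4, repeating Procedure 3.3 with $D=R/8$ does so with $K\sqrt{\kappa(2R)}$ evaluations. The cheaper choice costs at most $KQ_\nabla(2R)$. Summation gives the upper bound.

For the lower bound we may assume $\varepsilon\le R/256$. We use local smoothing of maxima, as in [23], at two different scales. On $\mathbb R^N\times\mathbb R$ put $\bar\xi=-(30,\dots,30,\sqrt N)$, so that $\|\bar\xi\|^2=901N$. For $\xi=(s,\zeta)$ define
$$u(\xi)=\max_j\Big(s_j-\frac jN\Big),\qquad\hat v(\xi)=\max\Big\{u(\xi)-\frac{8\zeta}{\sqrt N}-4,\ -\frac{\langle\bar\xi,\xi\rangle}{1000N}-4,\ -5\Big\},$$
and $v(\xi)=\min_{\xi'}\{\hat v(\xi')+50\|\xi'-\xi\|^2\}$. The function $\hat v$ is convex and $9$-Lipschitz. Hence so is $v$, its gradient is $100$-Lipschitz, the minimizer lies within $0.09$ of $\xi$, and $\hat v-1/2\le v\le\hat v$. We need three facts.

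(a) If $|s_N|\le1/2$ and $|\zeta|\le1/2$, then $v\le u$. Indeed, $u\ge-3/2$, and the three terms of $\hat v$ are at most $u$, $0.03(u+1)-3$ and $-5$.

(b) If $\|\xi-\bar\xi\|\le\sqrt N/4$, then $\zeta\le-3\sqrt N/4$, and so $v\ge u+3/2$.

(c) On $B(\bar\xi,3/2)$ we have $\nabla v=-\bar\xi/(1000N)$. Indeed, on $B(\bar\xi,2)$ the first term of $\hat v$ is at most $-8$ and the second exceeds $-5$.

Put $\rho_k=4^{-k}R/256$ and $N_k=\lfloor10^{-6}Q_\nabla(\rho_k)\rfloor$. Take one block for each $k\ge0$ with $\rho_k\ge\varepsilon$ and $N_k\ge1$; as before, we may assume that there is one. Put
$$r_k=8\rho_k/\sqrt{N_k},\qquad w_k=1000\eta N_kr_k^2,\qquad\Lambda_k=72000\,\eta N_k^2.$$
Starting from the zero function after the last block, define convex functions backward by
$$H_k=\max\big\{w_ku_k(x^k/r_k),\ w_kv_k(x^k/r_k)+H_{k+1}\big\}.$$
Since $w_{k+1}=w_k/16$ and $v\ge-5.5$, we have $H_{k+1}\ge-w_k$. Let $\Phi$ be the gradient of
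$$x\mapsto\min_y\Big\{H_0(y)+\sum_k\frac{\Lambda_k}2\|y^k-x^k\|^2\Big\}.$$
As $H_0$ is $9w_k/r_k$-Lipschitz in block $k$, the minimizer satisfies
$$\|y^k-x^k\|\le r_k/(8N_k).\tag{3.10}$$
We show that $\Phi$ is a chain with $\bar x^k=r_k\bar\xi_k$, and with $\delta$ the least of $\varepsilon$ and the numbers $r_k/(8N_k)$.

(C1) Let $\Omega$ be the open set on which each coordinate from the $j$th onward is smaller in absolute value than $r_k/(2N_k)$, where $k$ is its block. By (a) and backward induction, on $\Omega$ every block after the one containing $j$ has
$$H_k=w_ku_k=w_k(s_1-1/N_k)\le0.$$
If $j$ is not last in its block, then $H_k=w_ku_k$ for that block too, and $u_k$ does not depend on the coordinates after the $j$th. In all cases $H_0=H_0\circ\Pi_{j+1}$ on $\Omega$.

If $|x_i|\le\delta$ for $i\ge j$, then $y\in\Omega$ by (3.10). Hence $y_i=x_i$ for $i>j+1$. Moreover, $\Pi_{j+1}y$ is a local, and thus global, minimizer for $\Pi_{j+1}x$. This proves (C1).

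(C2) and (C3) Let $x\in B(\bar x,t)$, and let $l$ be the first index with $t>\rho_l$, or the number of blocks if there is none. By (3.10) and (b), near the minimizer $y$ we have
$$H_0=\sum_{k<l}w_kv_k(\cdot/r_k)+H_l.$$
So $\Phi$ splits on this ball into the blocks $k<l$ and a tail. By Lemma 2.3(iii), the tail has Lipschitz constant $\Lambda_l\le L(\rho_l)/2\le L(t)/2$.

For $k<l$ we have $(\Phi x)^k=(w_k/r_k)\nabla v_k(y^k/r_k)$, where $y^k$ depends nonexpansively on $x^k$ by Lemma 2.3(ii). If $t\le r_k$, this block equals $-\eta\bar x^k$ by (c). If $r_k<t\le\rho_k$, it is $10^5\eta N_k$-Lipschitz, while
$$\kappa(t)\ge Q_0(\rho_k)-N_k/64\ge2\cdot10^5N_k.$$
This proves (C3). Taking $t$ small gives $\Phi\bar x=-\eta\bar x$. Finally, $\|\bar x^k\|\le241\rho_k$ gives $\|\bar x\|\le R$, and the last coordinate of $\bar x$ has absolute value at least $8\varepsilon$.

Lemmas 2.6 and 2.7 now give $K\mathscr N_\nabla\ge\sum_{\rho_k\ge\varepsilon}Q_\nabla(\rho_k)$, which implies the lower bound. □

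We close with the rates announced in the introduction.

**Corollary 3.9.** *Let $\dim\mathscr H=\infty$, $\eta=1$, $R\ge2$ and $0<\varepsilon\le1/2$.*

(i) *If $L(t)=2+t^p$ with $p>0$, then, up to constants depending only on $p$,*
$$\mathscr N\asymp R^{\min\{p,\,2p/(p+1)\}}+\ln\frac1\varepsilon,\qquad\mathscr N_\nabla\asymp R^{\min\{p/2,\,2p/(p+2)\}}+\ln\frac1\varepsilon .$$

(ii) *If $L(t)=2e^t$, then $\mathscr N\asymp\mathscr N_\nabla\asymp(R/\ln R)^2+\ln(1/\varepsilon)$.*

*For every $C$, Algorithm 3.5 with $R_0=1$, or its gradient variant, attains these bounds with the first term multiplied by $\ln(2+\ln R)$.*

*Proof.* For $\rho\le2$, both $Q$ and $Q_\nabla$ have order one. Let $\rho\ge2$.

In (i), the infimum defining $Q$ is attained up to a constant at $t=\rho$ if $p\le1$, and at $t=\rho^{1/(p+1)}$ if $p>1$. For $Q_0$ it is attained up to a constant at $t=\rho^{2/(p+2)}$.

In (ii), the choice $t=\frac12\ln\rho$ gives $Q(\rho)\le K(\rho/\ln\rho)^2$. Treating $t\le2\ln\rho$ and $t>2\ln\rho$ separately gives the reverse estimate for $Q_0$, and hence for $Q_\nabla$.

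Now integrate in Theorems 3.7 and 3.8, using Lemma 2.7 for the lower bound when $R\le1024$. In all these cases $\ln\kappa$ is bounded by a constant multiple of $Q_\nabla$, so the last assertion follows from Theorem 3.6. □
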